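\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\def\abf{{\bf a}}
\def\dbf{{\bf d}}
\def\Ac{{\cal A}}
\def\Bc{{\cal B}}
\def\Cc{{\cal C}}
\def\Dc{{\cal D}}
\def\Ec{{\cal E}}
\def\Sc{{\cal S}}
\def\Uc{{\cal U}}
\def\Wc{{\cal W}}
\def\E{\mathbb{E}}
\def\nn{\nonumber}
\def\MC{\text{MCCS}}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{myDef}{Definition}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}

\title{Asymptotically Exact Memory-Rate Tradeoff for Caching with Uncoded Placement under Nonuniform File Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a shared-link caching system in which $K$ users, each with a cache of size $M$, request from $N$ files of arbitrary sizes and popularities. For such a library, the memory-rate tradeoff under uncoded placement was known for two users. For general $K$, only the peak rate had been characterized, and only within a constant factor. We cut the files into layers by size and obtain an achievable rate $\Phi(M)$ in closed form. We then prove a new converse for uncoded placement, valid for every delivery scheme, which bounds the distance from $\Phi(M)$ to the optimal peak and average rates for all finite $K$ and $N$. The bounds meet in large systems. If $K,N\to\infty$, the sizes are bounded with a limiting distribution, and each cache holds a fixed fraction of the library, we obtain the exact limit of the optimal peak rate. The optimal average rate has the same limit if the smallest popularity satisfies $KNp_{\min}\to\infty$. In this regime, the optimized modified coded caching scheme (MCCS) with zero-padding is asymptotically optimal under uncoded placement, while the existing permutation bound can fall short by a factor approaching $e/2$. For any fixed library and $K\to\infty$, we locate the uncoded-placement tradeoff within one largest file of memory. Finally, for all parameters, the optimized MCCS is within a factor of $6$ of the optimal peak and average rates, even if coded placement is allowed.
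\end{abstract}

\section{Introduction}
In coded caching \cite{MN14}, a server fills the user caches before the requests are known and later serves many users with each coded transmission. The basic question is how small the delivery rate can be for a given cache size. For files of equal size and popularity, it has been answered under uncoded placement. The scheme of \cite{MN14} has the optimal peak rate when there are at least as many files as users \cite{WTP20}. The modified coded caching scheme (MCCS) of \cite{YMA18} has the optimal peak and average rates in general.

Real libraries contain files of very different sizes, and for them much less is known. The peak rate was characterized within a factor $\Theta(\log K)$ in \cite{ZLWW15} and within a constant factor in \cite{ZLW19}. Deng and Dong \cite{DD22} let both size and popularity be nonuniform. They optimized the placement of the MCCS and compared it with a lower bound for uncoded placement, which we call the \emph{permutation bound}. They proved that the two agree for $K=2$ users, and found them numerically close in a four-user example.

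Three questions remain. What is the tradeoff when there are many users, which is where coding gains are large? Does the MCCS, which pads short subfiles with zeros, attain it? Can the permutation bound decide this? We answer these questions for large systems with uncoded placement.

\subsection{Contributions}
Let $N(h)$ be the number of files of size greater than $h$. The tradeoff is governed by the curve $\Phi(M)$ given, with parameter $\lambda>0$, by
\begin{align}
M&=\int_0^\infty\min\big\{N(h),\sqrt{N(h)/\lambda}\big\}\,dh,\nn\\
\Phi(M)&=\int_0^\infty\big(\sqrt{\lambda N(h)}-1\big)^+dh.\label{eq:intro}
\end{align}
The MCCS achieves $\Phi(M)$ with a layered placement. Our contribution lies in the converse.

We first derive a family of lower bounds for uncoded placement, indexed by an integer $m$. The permutation bound lists the users and counts a requested bit only if no earlier user has cached it. Our bound counts the bit, with weight $1/m$, as long as fewer than $m$ earlier users have cached or requested it. With a suitable random list, this gives the following for the optimal peak rate $R^*(M)$ under uncoded placement:
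\[
\Big(1-\frac1m\Big)\Phi\big(M+(m-1)\Gamma\big)\le R^*(M)\le\Phi(M).
\]
Here $m\ge2$ is arbitrary, and $\Gamma$ is the largest file size plus $1/K$ of the library size. A similar bound, with a memory shift that depends on the popularities, holds for the average rate (Theorem~\ref{thm:finite}).

We then let the system grow. Suppose that $K,N\to\infty$, the sizes are bounded with a limiting distribution, and each cache holds a fixed fraction of the library. We obtain the exact limit of the optimal peak rate under uncoded placement, and of the optimal average rate when $KNp_{\min}\to\infty$ (Theorem~\ref{thm:limit}). Zero-padding causes no loss in this limit. The permutation bound cannot show this, since its ratio to the optimum can drop below any constant greater than $2/e$ (Proposition~\ref{prop:perm}). For a fixed library with largest file size $F_1$ and $K\to\infty$, both optimal rates lie between $\Phi(M+F_1)$ and $\Phi(M)$ (Theorem~\ref{thm:many}).

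Lastly, we remove all restrictions on the parameters and on the placement. The optimized MCCS is always within a factor of $6$ of the optimal peak and average rates (Theorem~\ref{thm:six}). To our knowledge, no constant-factor characterization of the average rate has been published for jointly nonuniform size and popularity.

\subsection{Related Works}
For equal sizes and nonuniform popularity, file grouping was introduced in \cite{NM17} and shown to be order-optimal in \cite{ZLW18}. The exact tradeoff under uncoded placement is known for two files \cite{SQG19}. The converse of \cite{SQG19} is the origin of the permutation bound in \cite{DD22}.

For unequal sizes, placement has been optimized numerically in \cite{DY20,WCJ19}. Exact results cover two users with uncoded placement \cite{DD22}, two users and two files with arbitrary placement \cite{CW19}, and decentralized caching with at most two active users \cite{DD23}. Our achievable scheme combines known ideas, and we claim no novelty for it. Partitioning files of unequal sizes and grouping the parts was considered in \cite{ZCYT20}. Within a layer we use the subfile proportions of \cite{MN15}, and a square-root allocation of memory among groups appears in \cite{HKD17}.

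The converses in \cite{WTP20,YMA18,SQG19,DD22} are instances of the acyclic-subgraph bound for index coding \cite{BBJK11}. Stronger index coding bounds come from alignment chains \cite{MCJ14,LS19} and from the linear program of Shannon inequalities \cite{BKL13}, whose size is exponential in the number of messages. Our bound also uses only Shannon inequalities, but it is explicit enough to be minimized over all placements. Its proof uses chain-rule weights as in Shearer-type inequalities \cite{MT10}. The proof of Theorem~\ref{thm:six} adapts the entropy argument used for uniform files in \cite{WBW18,YMA19}.

\subsection{Organization and Notations}
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:ach} derives $\Phi(M)$. Section~\ref{sec:lb} presents the converse, which Section~\ref{sec:main} uses to characterize the tradeoff. Section~\ref{sec:coded} treats arbitrary placement. Section~\ref{sec:num} evaluates the bounds on an example, and Section~\ref{sec:con} concludes.

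\emph{Notations:} We write $[j]=\{1,\ldots,j\}$ and $(y)^+=\max\{y,0\}$. For a vector $\theta$ and an index set $\Ac$, $\theta(\Ac)=\sum_{n\in\Ac}\theta_n$. Entropy is measured in bits, and $\binom{K}{l}=0$ unless $0\le l\le K$.

\section{System Model}\label{sec:model}
A server holds $N$ independent files and reaches $K$ users through an error-free broadcast link. File $W_n$ consists of $F_n$ uniformly distributed bits. We index the files so that $F_1\ge\cdots\ge F_N>0$ and set $F_\Sigma\triangleq\sum_nF_n$. User $k$ stores a function $Z_k$ of the files, of at most $M>0$ bits. The placement is \emph{uncoded} if every $Z_k$ is a subset of the file bits. We assume no symmetry of the placement.

The users request files independently, and user $k$ requests $d_k=n$ with probability $p_n>0$. The popularities need not be related to the sizes, and $p_{\min}\triangleq\min_np_n$. Let $\dbf=(d_1,\ldots,d_K)$, and let $\Dc$ be the set of requested files. The probabilities $q_n\triangleq\Pr(n\in\Dc)=1-(1-p_n)^K$ satisfy
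\begin{align}\label{eq:q}
\sum_{n=1}^Nq_n\le K,\qquad \frac1{q_n}\le1+\frac1{Kp_n}.
\end{align}
Given $\dbf$, the server sends a message $X_\dbf$ of $R(\dbf)$ bits, which may be any function of the files. Every user $k$ must recover $W_{d_k}$ from $(X_\dbf,Z_k)$. The \emph{peak rate} is $\max_\dbf R(\dbf)$ and the \emph{average rate} is $\E[R(\dbf)]$.

We denote the infima of these rates by $R^*(M)$ and $\bar R^*(M)$ under uncoded placement, and by $R_{\rm c}^*(M)$ and $\bar R_{\rm c}^*(M)$ under arbitrary placement. As usual, the files are long, so that subfile sizes can be treated as real numbers.\footnote{Formally, all $F_n$ and $M$ are multiplied by a common factor that tends to infinity, and the rates are divided by it. Our lower bounds hold for every value of this factor.}

\section{Layered Cache Placement for Rate Minimization}\label{sec:ach}
\subsection{Cache Placement and Content Delivery}
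We recall the MCCS as formulated in \cite{DD22}. File $W_n$ is split into subfiles $W_{n,\Sc}$, $\Sc\subseteq[K]$. Subfile $W_{n,\Sc}$ has size $a_{n,|\Sc|}\ge0$ and is stored by the users in $\Sc$. The placement $\abf=(a_{n,l})$ must satisfy
\[
\sum_{l=0}^K\binom Kla_{n,l}=F_n,\qquad\sum_{n=1}^N\sum_{l=1}^K\binom{K-1}{l-1}a_{n,l}\le M.
\]
One requester of each file in $\Dc$ is named a leader. For each $\Sc$ containing a leader, the server sends $\bigoplus_{k\in\Sc}W_{d_k,\Sc\setminus\{k\}}$, with the subfiles zero-padded to the longest one. All users can then decode \cite{YMA18}. The rate satisfies
\begin{align}\label{eq:mccs}
R_\MC(\dbf;\abf)\le\sum_{n\in\Dc}a_{n,0}+\sum_{l=1}^{K-1}\binom K{l+1}\max_na_{n,l}.
\end{align}
Let $R_\MC(M)$ and $\bar R_\MC(M)$ be the peak and average rates of the MCCS, each minimized over $\abf$. Since $R_\MC(\dbf;\abf)$ is convex in $\abf$, both are convex and nonincreasing in $M$. They vanish for $M\ge F_\Sigma$.

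\subsection{Layered Placement}
Let $\Delta_j\triangleq F_j-F_{j+1}$, with $F_{N+1}=0$. Cut file $n$ into pieces of sizes $\Delta_n,\ldots,\Delta_N$. \emph{Layer} $j$ consists of the piece with index $j$ from each of the files $1,\ldots,j$. Note that $\sum_j\Delta_j=F_1$ and $\sum_jj\Delta_j=F_\Sigma$.

\begin{lemma}\label{lem:ach}
For each $j\in[N]$, choose $\Uc_j\subseteq[j]$ and $x_j\in(0,1]$. There is a placement $\abf$ using memory $\sum_j\Delta_j|\Uc_j|x_j$ such that, for every $\dbf$,
\[
R_\MC(\dbf;\abf)\le\sum_{j=1}^N\Delta_j\Big(\frac1{x_j}-1+\big|\Dc\cap([j]\setminus\Uc_j)\big|\Big).
\]
\end{lemma}
\begin{IEEEproof}
In layer $j$, leave the pieces of the files outside $\Uc_j$ uncached. From each other piece, assign a fraction $x_j^{|\Sc|}(1-x_j)^{K-|\Sc|}$ to subset $\Sc$, so that each user stores a fraction $x_j$ of it. The right side of \eqref{eq:mccs} is subadditive in $\abf$, so the layers can be bounded separately. The claim follows from $|\Dc|\le K$ and
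\[
\sum_{l=0}^{K-1}\binom K{l+1}x^l(1-x)^{K-l}=\frac{1-x}x\big(1-(1-x)^K\big).
\]
\end{IEEEproof}

\subsection{Cache Placement Optimization}
Taking $\Uc_j=[j]$ leads to the problem
\begin{align*}
\textbf{P0}:\ \ \Phi(M)\triangleq\min_{x\in(0,1]^N}\ &\sum_{j=1}^N\Delta_j\Big(\frac1{x_j}-1\Big)\\
\text{s.t.}\ \ &\sum_{j=1}^Nj\Delta_jx_j\le M.
\end{align*}
To solve it, define for $y\ge0$
\begin{align}\label{eq:rho}
\rho(y)\triangleq\min_{0<x\le1}\Big\{\frac1x-1+yx\Big\}=\begin{cases}y,&y\le1,\\2\sqrt y-1,&y>1.\end{cases}
\end{align}
This function is concave, increasing and $1$-Lipschitz, with $\rho(0)=0$ and $\rho(y)\le\min\{y,2\sqrt y\}$.

For $M<F_\Sigma$, choose $\lambda>0$ so that
\begin{align}\label{eq:xj}
x_j=\min\big\{1,1/\sqrt{\lambda j}\big\}
\end{align}
meets the constraint with equality. This point minimizes the Lagrangian, so it solves \textbf{P0} and gives \eqref{eq:intro}. Together with weak duality, it also gives
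\begin{align}\label{eq:dual}
\Phi(M)=\sup_{\lambda>0}\Big\{\sum_{j=1}^N\Delta_j\rho(\lambda j)-\lambda M\Big\}.
\end{align}
For $M\ge F_\Sigma$, both sides of \eqref{eq:dual} are zero.

\begin{Remark}
If no nonempty layer is fully cached, then \eqref{eq:xj} yields the square-root law
\begin{align}\label{eq:sqrt}
\Phi(M)=\frac1M\Big(\sum_{n=1}^N(\sqrt n-\sqrt{n-1})F_n\Big)^2-F_1.
\end{align}
For equal sizes $F$, this is the familiar $F(NF/M-1)$. In general, a long file has no single caching fraction. Its upper layers, which few files reach, are cached more heavily than its lower ones.
\end{Remark}

\section{Converse Bound for Uncoded Placement}\label{sec:lb}
We first bound the rate for a single demand vector. We then average this bound so that it no longer depends on the placement.

\subsection{A Bound for a Given Demand}
Fix an uncoded placement and a demand vector $\dbf$. We say that a bit \emph{involves} a user if the user caches it or requests the file that contains it.

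\begin{lemma}\label{lem:m}
Let $m\ge1$ be an integer and $k_1,\ldots,k_s$ a list of distinct users. Let $\Wc_i$ be the set of bits that user $k_i$ requests but does not cache, and that involve fewer than $m$ of the users $k_1,\ldots,k_{i-1}$. Then every delivery scheme satisfies
\[
R(\dbf)\ge\frac1m\sum_{i=1}^s|\Wc_i|.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:m}.
\end{IEEEproof}

For $m=1$, this is the acyclic-subgraph bound. For a placement $\abf$ as in Section~\ref{sec:ach}, it becomes
\begin{align}\label{eq:perm}
R_{\rm perm}(\Dc;\abf)\triangleq\max_\pi\sum_{i=1}^{|\Dc|}\sum_{l=0}^{K-1}\binom{K-i}la_{\pi(i),l},
\end{align}
where $\pi$ ranges over the orderings of $\Dc$. The permutation bound, problem \textbf{P5} of \cite{DD22}, is $\bar R_{\rm perm}(M)\triangleq\min_\abf\E[R_{\rm perm}(\Dc;\abf)]$.

\textbf{Example:} Let $K=N=4$ and $d_k=k$. File $1$ has one bit cached by each single user. Each other file has one bit cached by each pair of users. Then \eqref{eq:perm} equals $5$. Lemma~\ref{lem:m} with $m=2$ and the list $2,3,4,1$ gives $(3+3+2+3)/2=5.5$.

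\begin{Remark}
The following picture explains why a large $m$ helps. Consider a bit cached by a fraction $x$ of the users and requested at position $i$ of a random list. For $m=1$, it is counted with probability about $(1-x)^i$, which decays gradually in $i$. For large $m$, the probability stays near $1-x$ up to $i\approx m/x$ and then drops sharply. Different parts of the list can therefore be matched to layers with different caching fractions.
\end{Remark}

\subsection{A Bound for All Uncoded Placements}
\begin{myDef}[Admissible weights]
Let $\lambda>0$. A vector $\theta\in[0,\infty)^N$ is \emph{$\lambda$-admissible} if $\theta(\Ac)\le\rho(\lambda|\Ac|)$ for all $\Ac\subseteq[N]$.
\end{myDef}
Taking $\Ac=\{n\}$ and $\Ac=\{n:\theta_n>\lambda x\}$ and using \eqref{eq:rho}, we see that admissible weights satisfy
\begin{align}\label{eq:adm}
\theta_n\le\lambda,\qquad\sum_{n=1}^N(\theta_n-\lambda x)^+\le\frac1x-1,\quad0<x\le1.
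\end{align}
For any $\theta$, define
\begin{align}\label{eq:V}
V(\theta,\lambda)\triangleq\sum_{n=1}^N\theta_nF_n-\lambda M=\sum_{j=1}^N\Delta_j\theta([j])-\lambda M.
\end{align}

\begin{lemma}\label{lem:w}
Let $\theta$ be $\lambda$-admissible and $m\ge2$ an integer.
\begin{enumerate}
\item[a)] If $(m-1)\theta_n\le1$ for all $n$ and $(m-1)\theta([N])\le K$, then $R^*(M)\ge(1-\frac1m)V(\theta,\lambda)$.
\item[b)] If $\Lambda\ge1$ and $(m-1)\Lambda\theta_n\le q_n$ for all $n$, then $\bar R^*(M)\ge(1-\frac1m)(1-e^{-\Lambda})V(\theta,\lambda)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:w}.
\end{IEEEproof}

By \eqref{eq:dual} and \eqref{eq:V}, we would like $\theta([j])=\rho(\lambda j)$ for all $j$. The next lemma shows how close we can come when the weights are capped.

\begin{lemma}\label{lem:greedy}
Let $\lambda,\epsilon>0$.
\begin{enumerate}
\item[a)] There is a $\lambda$-admissible $\theta$ with $\theta_n\le\epsilon$ for all $n$ and $\theta([j])=\min\{\rho(\lambda j),\epsilon j,\epsilon K\}$ for all $j$.
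\item[b)] There are a $\lambda$-admissible $\theta$ with $\theta_n\le\epsilon q_n$ for all $n$, and sets $\Uc_j\subseteq[j]$, such that $\theta([j])=\rho(\lambda|\Uc_j|)+\epsilon\,q([j]\setminus\Uc_j)$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:greedy}.
\end{IEEEproof}

\section{Memory-Rate Tradeoff Characterization}\label{sec:main}
We compare $\Phi(M)$ with the optimal rates under uncoded placement in three regimes:
\begin{itemize}
\item \emph{Regime 1}: $K$ and $N$ are finite. We bound the gap explicitly.
\item \emph{Regime 2}: $K,N\to\infty$. We obtain the exact tradeoff.
\item \emph{Regime 3}: $K\to\infty$ with a fixed library. We reduce the gap to one largest file of memory.
\end{itemize}

\subsection{Regime 1: Finite $K$ and $N$}
Define the memory shifts
\[
\Gamma\triangleq F_1+\frac{F_\Sigma}K,\qquad\bar\Gamma\triangleq F_1+\frac1K\sum_{j=1}^N\frac{\Delta_j}j\sum_{n=1}^j\frac1{p_n}.
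\]
Note that $\bar\Gamma\le F_1\big(1+1/(Kp_{\min})\big)$.

\begin{theorem}\label{thm:finite}
For all $K$, $N$, $M>0$, file sizes and popularities,
\begin{align}
R^*(M)&\le R_\MC(M)\le\Phi(M),\nn\\
\bar R^*(M)&\le\bar R_\MC(M)\le\Phi(M).\label{eq:up}
\end{align}
Moreover, for every integer $m\ge2$ and every $\Lambda\ge1$,
\begin{align}
R^*(M)&\ge\big(1-\tfrac1m\big)\Phi\big(M+(m-1)\Gamma\big),\label{eq:peak}\\
\bar R^*(M)&\ge\big(1-\tfrac1m\big)\big(1-e^{-\Lambda}\big)\Phi\big(M+(m-1)\Lambda\bar\Gamma\big).\label{eq:avg}
\end{align}
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:ach} gives \eqref{eq:up}. For the lower bounds, fix $\lambda>0$ and write $\rho_j=\rho(\lambda j)$. We use $\rho_j^2\le4\lambda j$ and the inequality $(u-v)^+\le u^2/(4v)$ for $v>0$.

\emph{Peak rate:} Take $\theta$ from Lemma~\ref{lem:greedy}a) with $\epsilon=1/(m-1)$. Then
\[
\rho_j-\theta([j])\le\frac{\rho_j^2}{4\epsilon\min\{j,K\}}\le\frac\lambda\epsilon\Big(1+\frac jK\Big).
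\]
Hence $V(\theta,\lambda)\ge\sum_j\Delta_j\rho_j-\lambda(M+\Gamma/\epsilon)$. Apply Lemma~\ref{lem:w}a) and take the supremum over $\lambda$. By \eqref{eq:dual}, this gives \eqref{eq:peak}.

\emph{Average rate:} Take $\theta$ and $\Uc_j$ from Lemma~\ref{lem:greedy}b) with $\epsilon=1/((m-1)\Lambda)$. Concavity gives $\rho(\lambda|\Uc_j|)\ge|\Uc_j|\rho_j/j$, so
\[
\rho_j-\theta([j])\le\sum_{n\in[j]\setminus\Uc_j}\Big(\frac{\rho_j}j-\epsilon q_n\Big)\le\frac\lambda{\epsilon j}\sum_{n=1}^j\frac1{q_n}.
\]
By \eqref{eq:q}, $V(\theta,\lambda)\ge\sum_j\Delta_j\rho_j-\lambda(M+\bar\Gamma/\epsilon)$. Lemma~\ref{lem:w}b) and \eqref{eq:dual} now give \eqref{eq:avg}.
\end{IEEEproof}

\begin{corollary}\label{cor:gap}
If $\gamma\triangleq\Gamma/M<1$, then
\[
0\le\frac{\Phi(M)-R^*(M)}{\Phi(M)+F_1}\le2\sqrt\gamma.
\]
If $\bar\gamma\triangleq\bar\Gamma/M<1$, then
\[
0\le\frac{\Phi(M)-\bar R^*(M)}{\Phi(M)+F_1}\le\Big(3+\frac12\ln\frac1{\bar\gamma}\Big)\sqrt{\bar\gamma}.
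\]
\end{corollary}
\begin{IEEEproof}
We may assume $M<F_\Sigma$. Let $\lambda$ and $x_j$ be as in \eqref{eq:xj}. Since $\lambda jx_j\le1/x_j$, we have $\lambda M\le\Phi(M)+F_1$. By \eqref{eq:dual}, for $t\ge0$,
\[
\Phi(M+t)\ge\Phi(M)-\lambda t\ge\Phi(M)-\frac tM\big(\Phi(M)+F_1\big).
\]
So the two ratios are at most $1/m+(m-1)\gamma$ and $1/m+e^{-\Lambda}+(m-1)\Lambda\bar\gamma$. In the first, take $m=\lceil\gamma^{-1/2}\rceil$. In the second, take $m=\lceil\bar\gamma^{-1/2}\rceil$ and $\Lambda=1+\frac12\ln(1/\bar\gamma)$.
\end{IEEEproof}

Here $\gamma=F_1/M+F_\Sigma/(KM)$. It is small when one cache can hold many of the largest files and all caches together can hold many copies of the library. No regularity of the sizes is needed.

\subsection{Regime 2: $K,N\to\infty$}
\begin{theorem}\label{thm:limit}
Consider a sequence of systems in which $K,N\to\infty$ at any relative speed and all sizes are at most a constant $B$. Suppose that the fraction $G_N(h)$ of files of size greater than $h$ converges to $G(h)$ for almost every $h$, and that $M/N\to\mu$ with $0<\mu<\int_0^BG(h)\,dh$. Let $\nu>0$ solve
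\[
\int_0^B\min\big\{G(h),\sqrt{G(h)/\nu}\big\}\,dh=\mu.
\]
Then $R^*(M)$ and $R_\MC(M)$ both converge to
\begin{align}\label{eq:limit}
R_\infty(\mu)\triangleq\int_0^B\big(\sqrt{\nu G(h)}-1\big)^+dh>0.
\end{align}
If also $KNp_{\min}\to\infty$, then $\bar R^*(M)$ and $\bar R_\MC(M)$ converge to $R_\infty(\mu)$ as well.
\end{theorem}
\begin{IEEEproof}
Let $M'/N\to\mu$. Substituting $z=\lambda N$ in \eqref{eq:dual} gives
\[
\Phi(M')=\sup_{z>0}\Big\{\int_0^B\rho\big(zG_N(h)\big)\,dh-zM'/N\Big\}.
\]
The objective is at most $2B\sqrt z-zM'/N$, so $z$ may be restricted to a fixed bounded interval. Since $\rho$ is $1$-Lipschitz, the objective converges uniformly there to $\int\rho(zG)\,dh-z\mu$. This limit is concave in $z$, with derivative $\int\min\{G,\sqrt{G/z}\}\,dh-\mu$. It is therefore maximized at $z=\nu$, where it equals $R_\infty(\mu)$. This value is positive because $\mu<\int G\,dh$ forces $\nu G>1$ on a set of positive measure. Thus $\Phi(M')\to R_\infty(\mu)$.

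Now $\Gamma/N\to0$, and $\bar\Gamma/N\to0$ if $KNp_{\min}\to\infty$. Pass to the limit in Theorem~\ref{thm:finite} with $m$ and $\Lambda$ fixed, and then let $m,\Lambda\to\infty$.
\end{IEEEproof}

We draw three conclusions from Theorem~\ref{thm:limit}.

\subsubsection{Effect of zero-padding}
In this regime, no uncoded placement with any delivery scheme, linear or not, improves asymptotically on XORs of zero-padded subfiles with the placement \eqref{eq:xj}. The same conclusion was reached in \cite{DD22}, for the optimized placement, at the opposite extreme $K=2$.

\subsubsection{Size versus popularity}
The limit depends on the size distribution but not on the popularities. For Zipf popularity with exponent $\alpha$, assigned to the files in any order, $KNp_{\min}\to\infty$ always holds if $\alpha<1$. It holds for $\alpha=1$ if $K/\ln N\to\infty$, and for $\alpha>1$ if $K/N^{\alpha-1}\to\infty$. In these cases, a placement that depends only on the sizes is asymptotically optimal among uncoded placements.

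\subsubsection{Looseness of the permutation bound}
The small gap observed in \cite{DD22} between the MCCS and the permutation bound need not persist in large systems. In this regime, the gap is due to the bound.

\begin{proposition}\label{prop:perm}
For every $\delta>0$, there is a sequence of systems as in Theorem~\ref{thm:limit}, with uniform popularity, such that $\limsup\bar R_{\rm perm}(M)/\bar R^*(M)\le2/e+\delta$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:perm}.
\end{IEEEproof}

\subsection{Regime 3: $K\to\infty$ with a Fixed Library}
The proof of Theorem~\ref{thm:finite} lists at most one requester of each file. With many users, we can also list the redundant requesters, and the bound becomes sharper.

\begin{theorem}\label{thm:many}
For any fixed $N$, file sizes, popularities and $M>0$,
\begin{align*}
\Phi(M+F_1)&\le\liminf_{K\to\infty}\bar R^*(M)\\
&\le\limsup_{K\to\infty}R^*(M)\le\Phi(M).
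\end{align*}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:many}.
\end{IEEEproof}

\begin{Remark}
The shift $F_1$ cannot be replaced by $cF_1$ for any constant $c\in(0,1)$. For $N$ files of size $F$, the optimal rates are at most $NF$. On the other hand, $\Phi(M+cF)\to(N/c-1)F$ as $M\to0$, and this exceeds $NF$ for large $N$.
\end{Remark}

\section{Memory-Rate Tradeoff for Arbitrary Placement}\label{sec:coded}
The results above restrict the placement to be uncoded. They are also weak when $M$ is not large compared with $\Gamma$ or $\bar\Gamma$. This happens, for example, when many files are requested too rarely to be worth caching. The sets $\Uc_j$ in Lemma~\ref{lem:ach} allow such files to be dropped layer by layer, which leads to a guarantee without either restriction.

\begin{theorem}\label{thm:six}
For all $K$, $N$, $M>0$, file sizes and popularities,
\[
R_\MC(M)\le6R_{\rm c}^*(M),\qquad\bar R_\MC(M)\le6\bar R_{\rm c}^*(M).
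\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:six}.
\end{IEEEproof}

\section{Numerical Results}\label{sec:num}
Consider $400$ files of size $4$, $3200$ files of size $2$ and $36400$ files of size $1$, with $M=2000$. Each cache holds about $4.5\%$ of the library. The nonempty layers are $j=400,3600,40000$, with $\Delta_j=2,1,1$. Here $\lambda=9/400$, the caching fractions are $1/3,1/9,1/30$, and $\Phi(M)=41$. For comparison, using the same fraction $M/F_\Sigma$ in all layers gives a peak rate of about $84.8$ for large $K$.

For the converse, spread the total weights $5$, $12$ and $42$ evenly over the three size classes. The partial sums $\theta([j])$ interpolate the concave function $\rho(\lambda j)$ linearly, so $\theta$ is $\lambda$-admissible, and $V(\theta,\lambda)=41$. Lemma~\ref{lem:w}a) applies with $m-1=\min\{80,\lfloor K/59\rfloor\}$. Table~\ref{tab} lists the resulting bounds, rounded down. Its last entry is $\Phi(2004)$, from Theorem~\ref{thm:many} and \eqref{eq:sqrt}.

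\begin{table}[h]
\centering
\caption{Bounds on the optimal peak rate $R^*(M)$ ($N=40000$, $M=2000$).}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$K$&$300$&$1000$&$5000$&$\to\infty$\\\hline
Lower bound&$34.1$&$38.5$&$40.4$&$40.9$\\\hline
Upper bound $\Phi(M)$&$41$&$41$&$41$&$41$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}
We bounded the optimal peak and average rates under uncoded placement, for arbitrary file sizes and popularities, in terms of one closed-form curve. In the large-system regime of Theorem~\ref{thm:limit}, the bounds meet, and the optimized MCCS with zero-padding is optimal. The proof rests on a converse that tolerates up to $m-1$ earlier users knowing a bit. The case $m=1$, used in earlier work, cannot give the result.

We have not determined the exact tradeoff for finite $K$, nor its asymptotic value when $M$ is comparable to $\Gamma$ or $\bar\Gamma$. For coded placement, our characterization is only within a factor of $6$.

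\appendices
\section{Proof of Lemma~\ref{lem:m}}\label{app:m}
For a bit $b$ of the library, let $\tau(b)$ be the $m$th smallest index $i$ such that $b$ involves $k_i$. Set $\tau(b)=\infty$ if there are fewer than $m$ such indices. Order all bits by nondecreasing $\tau$, breaking ties arbitrarily, and define
\[
w(b)\triangleq I(X_\dbf;b\mid\text{all bits before }b)\ge0.
\]
By the chain rule, $\sum_bw(b)\le H(X_\dbf)\le R(\dbf)$.

Fix $i$. The set $\Ec_i=\{b:\tau(b)<i\}$ is an initial segment of the order. Let $\Bc_i$ be the set of bits outside $\Ec_i$ that involve $k_i$. A bit lies outside $\Ec_i$ exactly when it involves fewer than $m$ of $k_1,\ldots,k_{i-1}$. Hence $\Wc_i\subseteq\Bc_i$, and the cache of $k_i$ is contained in $\Ec_i\cup(\Bc_i\setminus\Wc_i)$. Since $k_i$ decodes $\Wc_i$ and the bits are independent,
\begin{align*}
|\Wc_i|&=I(X_\dbf;\Wc_i\mid\Ec_i,\Bc_i\setminus\Wc_i)\le I(X_\dbf;\Bc_i\mid\Ec_i)\\
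&=\sum_{b\in\Bc_i}I(X_\dbf;b\mid\Ec_i,\text{bits of }\Bc_i\text{ before }b)\\
&\le\sum_{b\in\Bc_i}w(b).
\end{align*}
For the last step, note that $I(X_\dbf;b\mid\Cc)=1-H(b\mid X_\dbf,\Cc)$ for any set $\Cc$ of bits not containing $b$. This can only increase when $\Cc$ is enlarged to all bits before $b$.

A bit $b$ belongs to $\Bc_i$ only if it involves $k_i$ and $i\le\tau(b)$. There are at most $m$ such indices $i$. Summing over $i$ gives $\sum_i|\Wc_i|\le m\sum_bw(b)\le mR(\dbf)$.\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:w}}\label{app:w}
\subsection{Generating a Random List}
A \emph{slot assignment} consists of a demand vector $\dbf$, a one-to-one map from some of the requested files to the slots $1,\ldots,K$, and one chosen requester of each assigned file. Reading the slots in order gives a list of distinct files $n_1,\ldots,n_s$ and users $k_1,\ldots,k_s$. A file in slot $i$ has position at most $i$ in this list. A random slot assignment is \emph{symmetric} if, given the map from files to slots, $(k_1,\ldots,k_s)$ is uniform over all sequences of $s$ distinct users.

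\begin{lemma}\label{lem:slot}
Let $P_{n,i}\ge0$, $n\in[N]$, $i\in[K]$, satisfy $\sum_nP_{n,i}\le1$ for all $i$. In each of the following cases, there is a symmetric random slot assignment that puts file $n$ in slot $i$ with probability $\kappa P_{n,i}$.
\begin{enumerate}
\item[a)] If $\sum_iP_{n,i}\le1$ for all $n$, we can take $\kappa=1$.
\item[b)] If $\Lambda>0$ and $\Lambda\sum_iP_{n,i}\le q_n$ for all $n$, we can take $\kappa=1-e^{-\Lambda}$, with $\dbf$ distributed as in Section~\ref{sec:model}.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
a) By the Birkhoff--von Neumann theorem, a nonnegative matrix with row and column sums at most $1$ is a convex combination of partial matchings. Draw a matching accordingly. Let uniformly chosen distinct users request the matched files, and let the other users request file $1$.

b) We use fair contention resolution, in the sense of \cite{FV10}. Independently of $\dbf$ and of the other files, file $n$ picks slot $i$ with probability $\Lambda P_{n,i}/q_n$, and picks no slot with the remaining probability. Let $\Cc_i$ be the set of requested files that pick slot $i$. For any set $\Bc$ of files,
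\[
\Pr(\Dc\cap\Bc=\emptyset)=(1-p(\Bc))^K\le\prod_{n\in\Bc}(1-q_n).
\]
Fix $\Ac\subseteq[N]$, apply this to the set of files in $\Ac$ that pick slot $i$, and average over that set. This gives
\begin{align*}
\Pr(\Cc_i\cap\Ac\ne\emptyset)&\ge1-\prod_{n\in\Ac}(1-\Lambda P_{n,i})\\
&\ge1-e^{-\Lambda\sum_{n\in\Ac}P_{n,i}}\ge\kappa\sum_{n\in\Ac}P_{n,i},
\end{align*}
where the last step uses concavity and $\sum_nP_{n,i}\le1$. This is Hall's condition for sending mass $\kappa P_{n,i}$ to each file $n$ from the outcomes of $\Cc_i$ that contain $n$. By the max-flow min-cut theorem, there is a randomized rule that selects at most one member of $\Cc_i$ and selects $n$ with probability $\kappa P_{n,i}$. Put the selected file in slot $i$.

The sets $\Cc_i$ are disjoint, so no file is selected twice. Choose a requester of each selected file uniformly at random. The map depends on $\dbf$ only through $\Dc$, and the law of $\dbf$ is invariant under permutations of the users. Hence the assignment is symmetric.
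\end{IEEEproof}

In case a), $\E[R(\dbf)]$ is at most the peak rate. In case b), it equals the average rate.

\subsection{Choice of the Slot Probabilities}
In both parts of Lemma~\ref{lem:w}, we have $(m-1)\theta([N])\le K$. In part b), this follows from \eqref{eq:q}. For $h=0,\ldots,K$, define $Q_n(h)$ as follows. Set $Q_n(h)=0$ for $h<\min\{m,K\}$, set $Q_n(K)=(m-1)\theta_n$, and for $m\le h\le K-1$ set
\begin{align}\label{eq:Q}
Q_n(h)=(m-1)\Big(\theta_n-(\lambda-\theta_n)\frac{m-1}{h-m+1}\Big)^+.
\end{align}
Since $\theta_n\le\lambda$, $Q_n(h)$ is nondecreasing in $h$. With $x=(m-1)/h$, the right side of \eqref{eq:Q} equals $(m-1)(\theta_n-\lambda x)^+/(1-x)$. By \eqref{eq:adm}, its sum over $n$ is at most $(m-1)/x=h$. Thus $\sum_nQ_n(h)\le h$ for all $h$.

For each $n$ and $h\in[K]$, take an interval of length $Q_n(h)-Q_n(h-1)$ labeled $n$. Lay these intervals end to end from $0$, in order of increasing $h$. Those with index at most $h$ then lie in $[0,h]$. Let $P_{n,i}$ be the length of the part of $[i-1,i]$ labeled $n$. Then $\sum_nP_{n,i}\le1$, $\sum_iP_{n,i}=(m-1)\theta_n$, and
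\begin{align}\label{eq:PQ}
\sum_{i\le h}P_{n,i}\ge Q_n(h),\qquad h\in[K].
\end{align}
Apply the corresponding case of Lemma~\ref{lem:slot}, and apply Lemma~\ref{lem:m} to the resulting list.

\subsection{Contribution of One Bit}
Let $b$ be a bit of file $n$ that is cached by exactly $l$ users. We claim that
\begin{align}\label{eq:bit}
\Pr\Big(b\in\bigcup_t\Wc_t\Big)\ge\kappa(m-1)\Big(\theta_n-\frac{\lambda l}K\Big).
\end{align}
For $l=K$, the right side is not positive, so assume $l<K$. If $l\ge m$, let $T$ be the $m$th smallest element of a uniformly random $l$-subset of $[K-1]$. If $l<m$, let $T=K$.

Condition on a map that puts file $n$ at position $t$ of the list, and extend the list of users to a uniformly random ordering of all users. With probability $1-l/K$, user $k_t$ does not cache $b$. Given this, the users that cache $b$ occupy a uniformly random $l$-subset of the other $K-1$ places. No earlier user in the list requests file $n$. So $b\in\Wc_t$ with probability $(1-l/K)\Pr(T\ge t)$. Since the position is at most the slot, \eqref{eq:PQ} gives
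\begin{align}
\Pr\Big(b\in\bigcup_t\Wc_t\Big)&\ge\kappa\Big(1-\frac lK\Big)\sum_{i=1}^KP_{n,i}\Pr(T\ge i)\nn\\
&\ge\kappa\Big(1-\frac lK\Big)\E[Q_n(T)].\label{eq:EQ}
\end{align}
If $l<m$, then $Q_n(T)=(m-1)\theta_n$, and \eqref{eq:bit} follows from $\theta_n\le\lambda$.

If $l\ge m$, we use a finite-population form of inverse sampling \cite{Hal45}. For $m\le h\le K-1$,
\[
\Pr(T=h)=\binom{h-1}{m-1}\binom{K-1-h}{l-m}\Big/\binom{K-1}l,
\]
and $\frac{m-1}{h-m+1}\binom{h-1}{m-1}=\binom{h-1}{m-2}$. Counting the $(l-1)$-subsets of $[K-1]$ by their $(m-1)$th smallest element shows that $\sum_{h=1}^{K-1}\binom{h-1}{m-2}\binom{K-1-h}{l-m}=\binom{K-1}{l-1}$. Therefore
\[
\E\Big[\frac{m-1}{T-m+1}\Big]\le\binom{K-1}{l-1}\Big/\binom{K-1}l=\frac l{K-l}.
\]
Dropping the positive part in \eqref{eq:Q} yields
\[
\E[Q_n(T)]\ge(m-1)\Big(\theta_n-(\lambda-\theta_n)\frac l{K-l}\Big).
\]
Substituting this into \eqref{eq:EQ} proves \eqref{eq:bit}.

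Finally, the values of $l$ over all bits sum to at most $KM$. Summing \eqref{eq:bit} over all bits and using Lemma~\ref{lem:m}, we obtain $\E[R(\dbf)]\ge\kappa(1-\frac1m)V(\theta,\lambda)$.\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:greedy}}\label{app:greedy}
a) The function $\sigma(j)=\min\{\rho(\lambda j),\epsilon j,\epsilon K\}$ is concave and nondecreasing, with $\sigma(0)=0$. So $\theta_n=\sigma(n)-\sigma(n-1)$ is nonnegative and nonincreasing in $n$. Hence $\theta_n\le\sigma(1)\le\epsilon$ and $\theta(\Ac)\le\sigma(|\Ac|)\le\rho(\lambda|\Ac|)$.

b) This is the greedy algorithm for polymatroids \cite{Edm70}. Start from $\theta=0$ and raise $\theta_1,\theta_2,\ldots$ in turn, each as far as admissibility and $\theta_n\le\epsilon q_n$ allow. Call $\Ac$ \emph{tight} if $\theta(\Ac)=\rho(\lambda|\Ac|)$. Since $\Ac\mapsto\rho(\lambda|\Ac|)$ is submodular, a union of tight sets is tight.

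If $\theta_n$ stops below $\epsilon q_n$, then $n$ lies in a set that is tight at that moment. This set is contained in $[n]$, because the later weights are still zero and $\rho$ is strictly increasing. Let $\Uc_j$ be the union of all tight subsets of $[j]$. Then $\Uc_j$ is tight, and $\theta_n=\epsilon q_n$ for $n\in[j]\setminus\Uc_j$.\hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:perm}}\label{app:perm}
Fix $B>1$ and $0<c\le1/B$, and let $L=\ln B$. Take $K=N$, $F_n=\min\{B,\sqrt{N/n}\}$ and $M=c\sum_nF_n^2$. Then $G(h)=\min\{1,h^{-2}\}$ for $h<B$, and $\mu=c(1+2L)$. Also, $\int_0^B\sqrt G\,dh=1+L$. For $c$ small enough, Theorem~\ref{thm:limit} applies with $\sqrt\nu=(1+L)/\mu\ge B$, and
\begin{align}\label{eq:true}
\bar R^*(M)\to\frac{(1+L)^2}{c(1+2L)}-B.
\end{align}

Now consider the placement $a_{n,l}=F_nx_n^l(1-x_n)^{K-l}$ with $x_n=cF_n$. Caching fractions proportional to size were proposed in \cite{ZLWW15}. This placement uses memory $M$, and $\sum_l\binom{K-i}la_{n,l}=F_n(1-x_n)^i$. So, for every $\Dc$,
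\begin{align*}
R_{\rm perm}(\Dc;\abf)&\le\sum_{i\ge1}\max_nF_ne^{-cF_ni}\\
&\le\int_0^\infty\max_{1\le F\le B}Fe^{-cFt}\,dt=\frac{1+L/e}c.
\end{align*}
To evaluate the integral, split it at $t=1/(cB)$ and $t=1/c$. The maximizers on the three parts are $F=B$, $1/(ct)$ and $1$. The parts contribute $(1-1/e)/c$, $L/(ec)$ and $1/(ec)$.

As $c\to0$, the ratio of this bound to the limit in \eqref{eq:true} tends to $(1+L/e)(1+2L)/(1+L)^2$. This tends to $2/e$ as $L\to\infty$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:many}}\label{app:many}
By \eqref{eq:up}, only the first inequality needs proof. Fix $\lambda>0$ and let $x_0=\min\{1,1/\lambda\}$.

\emph{Step 1: Weights.} Define
\[
\sigma(j)=\min_{0<x\le x_0}\Big\{(1-x)\Big(\frac1x-\lambda\Big)+\lambda jx\Big\}.
\]
This function is concave and nondecreasing. It satisfies $\sigma(0)=0$, $\sigma(1)\le\lambda x_0$ and $\sigma(j)\ge\rho(\lambda j)-\lambda$. Let $\theta_n=\sigma(n)-\sigma(n-1)$. Then $0\le\theta_n\le\min\{1,\lambda\}$ and $\theta(\Ac)\le\sigma(|\Ac|)$ for all $\Ac$. Therefore
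\begin{align}
&\sum_n(\theta_n-\lambda x)^+\le(1-x)\Big(\frac1x-\lambda\Big),\quad0<x\le x_0,\label{eq:adm2}\\
&V(\theta,\lambda)\ge\sum_j\Delta_j\rho(\lambda j)-\lambda(M+F_1).\label{eq:V2}
\end{align}

\emph{Step 2: Times.} For $0\le u<\theta_n$, define
\[
t_n(u)=\lambda+(1-\theta_n)\frac{\lambda-u}{\theta_n-u}.
\]
This is nondecreasing in $u$, and $t_n(0)=\lambda/\theta_n\ge1/x_0$. Let $y_n(t)$ be the length of the interval $\{u\in[0,\theta_n):t_n(u)\le t\}$. We claim that
\begin{align}\label{eq:y}
\sum_ny_n(t)\le t,\qquad t\ge1/x_0.
\end{align}
By monotonicity, it suffices to treat $t>1/x_0$. If $\theta_n<\lambda/t$, then $y_n(t)=0$. Otherwise, $t_n(u)\le t$ is equivalent to $u(t-\lambda-1+\theta_n)\le\theta_nt-\lambda$, and the coefficient of $u$ is at least $(1-1/t)(t-\lambda)>0$. In both cases,
\[
y_n(t)\le\frac{t\,(\theta_n-\lambda/t)^+}{(1-1/t)(t-\lambda)}.
\]
Summing over $n$ and using \eqref{eq:adm2} with $x=1/t$ proves \eqref{eq:y}.

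\emph{Step 3: The list.} Fix $\delta\in(0,1)$ and an integer $m\ge1$, and let $r=(1-\delta)m$. Condition on the event that every file has at least $m$ requesters. Its probability tends to $1$ as $K\to\infty$. For each file $n$ and each integer $v$ with $1\le v<r\theta_n$, create an entry $(n,v)$. Order the entries by $t_n(v/r)$, breaking ties by $v$ and then by $n$. Fill the entries of each file with distinct, uniformly chosen requesters of that file. By symmetry, the list is a uniformly random sequence of distinct users.

Consider entry $(n,v)$, and let $u=v/r$ and $t=t_n(u)$. It is preceded by $v-1$ entries of file $n$. Since $y_n(t)\ge u$, \eqref{eq:y} shows that it is preceded by at most $r\sum_{n'\ne n}y_{n'}(t)\le r(t-u)$ entries of other files.

\emph{Step 4: Contribution of one bit.} Let $b$ be a bit of file $n$ cached by a fraction $x<\theta_n/\lambda$ of the users. Consider the entries $(n,v)$ with
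\[
u=\frac vr<\frac{\theta_n-\lambda x}{1-x}.
\]
The right side is at most $\theta_n$. So there are at least $r(\theta_n-\lambda x)/(1-x)-1$ such entries, and at most $m$. For each of them, $x<(\theta_n-u)/(\lambda-u)$, and hence
\[
x(t-u)\le(\theta_n-u)+(1-\theta_n)=1-u.
\]
The number of preceding users that request other files and cache $b$ is hypergeometric. Its mean is at most $r(1-u)=m-v-\delta m$, and its variance is at most its mean. By Chebyshev's inequality, it exceeds $m-v$ with probability at most $1/(\delta^2m)$. If it does not exceed $m-v$, then $b$ involves fewer than $m$ preceding users. The user in entry $(n,v)$ caches $b$ with probability $x$. So Lemma~\ref{lem:m} counts $b$ at this entry with probability at least $1-x-1/(\delta^2m)$.

The expected contribution of $b$ to the bound of Lemma~\ref{lem:m} is therefore at least
\[
(1-\delta)(\theta_n-\lambda x)-\frac1m-\frac1{\delta^2m}.
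\]
This also holds, trivially, when $x\ge\theta_n/\lambda$. The values of $x$ over all bits sum to at most $M$. Thus
\[
\liminf_{K\to\infty}\bar R^*(M)\ge(1-\delta)V(\theta,\lambda)-\frac{(1+\delta^{-2})F_\Sigma}m.
\]
Let $m\to\infty$ and then $\delta\to0$. By \eqref{eq:V2} and \eqref{eq:dual}, taking the supremum over $\lambda$ gives the bound $\Phi(M+F_1)$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:six}}\label{app:six}
\emph{Step 1: Upper bound.} Consider the average rate. By convexity, there is $\lambda\ge0$ such that $M$ minimizes $\bar R_\MC(M')+\lambda M'$ over $M'\ge0$. If $\lambda=0$, then $\bar R_\MC(M)=0$ and there is nothing to prove. Otherwise, take $\theta$ and $\Uc_j$ from Lemma~\ref{lem:greedy}b) with $\epsilon=1$. Apply Lemma~\ref{lem:ach} with $x_j$ attaining $\rho(\lambda|\Uc_j|)$ in \eqref{eq:rho}. This gives
\[
\bar R_\MC(M)+\lambda M\le\sum_j\Delta_j\big(\rho(\lambda|\Uc_j|)+q([j]\setminus\Uc_j)\big),
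\]
that is, $\bar R_\MC(M)\le V(\theta,\lambda)$.

For the peak rate, choose $\lambda$ in the same way and take $\theta$ from Lemma~\ref{lem:greedy}a) with $\epsilon=1$. Let $\Uc_j=[j]$ if $\rho(\lambda j)\le\min\{j,K\}$, and $\Uc_j=\emptyset$ otherwise. The same argument gives $R_\MC(M)\le V(\theta,\lambda)$.

In both cases, $\theta$ is $\lambda$-admissible, $\theta_n\le1$ and $\theta([N])\le K$. It remains to show that every scheme has rate at least $V(\theta,\lambda)/6$.

\emph{Step 2: Slots.} Relabel the files so that $\theta_1\ge\cdots\ge\theta_N$. The order of the sizes is no longer needed. Set $c_1=0$, $c_2=35/6$, and $c_i=4i-2$ for $i\ge3$. Let $i_n$ be the largest $i$ with $c_i\le\theta([n])$. Then $i_1\le\cdots\le i_N\le K$. We claim that
\begin{align}\label{eq:in}
i_n\theta_n\le\lambda.
\end{align}
This is clear if $i_n=1$. Suppose that $i=i_n\ge2$ and $i\theta_n>\lambda$. Then $\lambda<i\theta_j$ for all $j\le n$, so \eqref{eq:adm} gives $(1-ix)\theta([n])<1/x-1$. Take $x=3/10$ if $i=2$, and $x=1/(2i)$ if $i\ge3$. This gives $\theta([n])<c_i$, a contradiction.

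The files with $i_n=1$ have total weight less than $35/6$. For $i\ge2$, the files with $i_n=i$ have total weight less than $c_{i+1}-c_i+1<35/6$. So Lemma~\ref{lem:slot} applies with $P_{n,i_n}=6\theta_n/35$ and all other entries zero. We use case a) for the peak rate, and case b) with $\Lambda=35/6$ for the average rate. File $n$ is then listed with probability $\beta\theta_n$, where $\beta=6\kappa/35>1/6$.

\emph{Step 3: Lower bound.} The listed files satisfy $n_1<\cdots<n_s$ and $t\le i_{n_t}$. Let $Y_t=(Z_{k_1},\ldots,Z_{k_t},W_1,\ldots,W_{n_t-1})$. Since user $k_t$ decodes $W_{n_t}$,
\[
H(X_\dbf\mid Y_t)=H(W_{n_t}\mid Y_t)+H(X_\dbf\mid Y_t,W_{n_t}).
\]
For $t<s$, the last term is at least $H(X_\dbf\mid Y_{t+1})$. Hence $R(\dbf)\ge\sum_tH(W_{n_t}\mid Y_t)$.

Let $g_n(i)$ be the average of $H(Z_\Sc\mid W_1,\ldots,W_n)$ over all sets $\Sc$ of $i$ users, where $Z_\Sc=(Z_k)_{k\in\Sc}$. Then $g_{n-1}(i)-g_n(i)$ is the average of $I(W_n;Z_\Sc\mid W_1,\ldots,W_{n-1})$. It is nonnegative and nondecreasing in $i$. By the symmetry of the slot assignment and \eqref{eq:in},
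\begin{align*}
\E[R(\dbf)]&\ge\beta\sum_n\theta_n\big(F_n-g_{n-1}(i_n)+g_n(i_n)\big)\\
&\ge\beta\sum_n\theta_nF_n-\beta\lambda\sum_n\frac{g_{n-1}(i_n)-g_n(i_n)}{i_n}.
\end{align*}
Han's inequality \cite{Han78} states that $g_n(i)/i$ is nonincreasing in $i$. Thus $g_n(i_n)/i_n\ge g_n(i_{n+1})/i_{n+1}$, and the last sum telescopes to at most $g_0(i_1)/i_1\le M$. Therefore $\E[R(\dbf)]\ge\beta V(\theta,\lambda)\ge V(\theta,\lambda)/6$.\hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{MN14} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{WTP20} K. Wan, D. Tuninetti, and P. Piantanida, ``An index coding approach to caching with uncoded cache placement,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{YMA18} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
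\bibitem{ZLWW15} J. Zhang, X. Lin, C.-C. Wang, and X. Wang, ``Coded caching for files with distinct file sizes,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{ZLW19} J. Zhang, X. Lin, and C.-C. Wang, ``Closing the gap for coded caching with distinct file sizes,'' in \emph{Proc. IEEE ISIT}, 2019.
\bibitem{DD22} Y. Deng and M. Dong, ``Memory-rate tradeoff for caching with uncoded placement under nonuniform random demands,'' arXiv:2103.09925.
\bibitem{NM17} U. Niesen and M. A. Maddah-Ali, ``Coded caching with nonuniform demands,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{ZLW18} J. Zhang, X. Lin, and X. Wang, ``Coded caching under arbitrary popularity distributions,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{SQG19} S. Sahraei, P. Quinton, and M. Gastpar, ``The optimal memory-rate trade-off for the non-uniform centralized caching problem with two files under uncoded placement,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
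\bibitem{DY20} A. M. Daniel and W. Yu, ``Optimization of heterogeneous coded caching,'' arXiv:1708.04322.
\bibitem{WCJ19} Q. Wang, Y. Cui, S. Jin, J. Zou, C. Li, and H. Xiong, ``Optimization-based decentralized coded caching for files and caches with arbitrary sizes,'' arXiv:1905.01633.
\bibitem{CW19} C.-H. Chang and C.-C. Wang, ``Coded caching with full heterogeneity: Exact capacity of the two-user/two-file case,'' in \emph{Proc. IEEE ISIT}, 2019.
\bibitem{DD23} Y. Deng and M. Dong, ``Decentralized caching under nonuniform file popularity and size: Memory-rate tradeoff characterization,'' arXiv:2303.03182.
\bibitem{ZCYT20} L. Zheng, Q. Chen, Q. Yan, and X. Tang, ``Decentralized coded caching scheme with heterogeneous file sizes,'' \emph{IEEE Trans. Veh. Technol.}, vol. 69, 2020.
\bibitem{MN15} M. A. Maddah-Ali and U. Niesen, ``Decentralized coded caching attains order-optimal memory-rate tradeoff,'' \emph{IEEE/ACM Trans. Netw.}, vol. 23, 2015.
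\bibitem{HKD17} J. Hachem, N. Karamchandani, and S. Diggavi, ``Coded caching for multi-level popularity and access,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{BBJK11} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{MCJ14} H. Maleki, V. R. Cadambe, and S. A. Jafar, ``Index coding: An interference alignment perspective,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{LS19} Y. Liu and P. Sadeghi, ``Generalized alignment chain: Improved converse results for index coding,'' arXiv:1901.09183.
\bibitem{BKL13} A. Blasiak, R. Kleinberg, and E. Lubetzky, ``Broadcasting with side information: Bounding and approximating the broadcast rate,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{MT10} M. Madiman and P. Tetali, ``Information inequalities for joint distributions, with interpretations and applications,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
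\bibitem{WBW18} C.-Y. Wang, S. Saeedi Bidokhti, and M. Wigger, ``Improved converses and gap results for coded caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{YMA19} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{FV10} U. Feige and J. Vondr\'ak, ``The submodular welfare problem with demand queries,'' \emph{Theory Comput.}, vol. 6, 2010.
\bibitem{Hal45} J. B. S. Haldane, ``On a method of estimating frequencies,'' \emph{Biometrika}, vol. 33, 1945.
\bibitem{Edm70} J. Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970.
\bibitem{Han78} T. S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Inf. Control}, vol. 36, 1978.
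\end{thebibliography}

\end{document}
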